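# On the Need for Feedback in Robust Controlled Invariance of Continuous-time Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when open-loop inputs can enforce every closed, lower-closed specification that feedback can enforce. The systems evolve on $\mathbb R^n$ and have compact convex input sets. Their vector fields are Lipschitz in the state, convex in the control and concave in the disturbance. For monotone systems, a worst disturbance or a fixed best control makes feedback unnecessary. We prove a converse. If one state has no worst disturbance and one state has no best control, then for some known additive inflow and some lower-closed safe set, a single one-bit measurement succeeds where every open-loop input fails. This gives a pointwise necessary and sufficient condition whenever some state has no best control. No inflow is needed for monotone systems $\dot x=Ax+G(x)+Bu+Ed$ with $A$ Metzler and Hurwitz and $G$ bounded. Their open-loop and closed-loop maximal robust controlled invariants agree for all lower-closed safe sets if and only if $BU$ has a least element or $ED$ has a greatest element. Finally, for $\dot x=F(x)+u+d$ with $F$ of class $C^1$ and full-dimensional input boxes, feedback is unnecessary for all time-dependent lower-closed safe sets if and only if the system is monotone.

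## 1. INTRODUCTION

A robust controlled invariant is a set in which the state can be kept despite disturbances. Its size depends on what the controller may observe. Monotone systems with lower-closed safe sets are attractive because often nothing needs to be observed. One input, planned against one extreme disturbance, is safe against all the others.

Wafo Wembe and Saoud (2024) develop this idea in continuous time. They define invariance through open-loop inputs, show that minimal controls and maximal disturbances suffice, and leave closed-loop invariance to future work. There may be many incomparable minimal controls and maximal disturbances, as happens with a shared pump or a shared inflow. This raises the question of when the open-loop theory loses nothing.

We show that it loses nothing only if the controller or the disturbance has no trade-off to make. Under Assumption 1 below, we prove the following.

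- Suppose that a monotone system has no best control at some state. Then feedback is unnecessary for all known inflows and all specifications exactly when every state has a worst disturbance. Otherwise one measured bit already helps (Theorem 3).
- For stable linear systems with a bounded nonlinearity and additive inputs, the monotone systems whose open-loop and closed-loop maximal invariants always agree are characterized completely (Theorem 6).
- For $C^1$ drifts, additive box inputs and time-dependent safe sets, monotonicity itself is necessary (Theorem 7).

The main step is Lemma 3. It shows that if one bit never helps, then the support functions of the velocity sets can be cut and pasted along a $\sigma$-algebra. Their continuity then rules out one of the two trade-offs.

**Related work:** The closest results are sufficient conditions in discrete time. Sadraddini and Belta (2016) obtain safe open-loop inputs for monotone systems with rectangular disturbance sets. Saoud and Arcak (2023, Proposition 10) show that open-loop and closed-loop feasibility agree when there is a single maximal disturbance. Galarza-Jimenez et al. (2026) and Sonmez et al. (2026) construct certificates and invariants for discrete-time monotone systems. We know of no converse in this literature.

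Similar questions arise elsewhere. In robust optimization, static and adjustable decisions are equivalent under constraint-wise uncertainty (Ben-Tal et al., 2004; Marandi and den Hertog, 2018). Bertsimas et al. (2015) characterize this equivalence for a class of two-stage linear programs. For state-independent Hamiltonians, Roos (2017) shows that variational and viscosity solutions always agree only in the convex and concave cases. Our dichotomy has the same flavour, but it compares different objects and does not use these results. The sufficiency proofs use the extremal aiming method of Krasovskii and Subbotin (1988). The pasting property is a one-sided form of decomposability (Hiai and Umegaki, 1977).

Sections 2 and 3 fix the setting, Section 4 states the results, and Section 5 gives examples. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

We write $\mathbb R^n_+$ for the nonnegative orthant, $P$ for its interior, $\mathbf 1$ for the vector of ones, and $\Delta=\{\ell\in\mathbb R^n_+\mid \ell\cdot\mathbf 1=1\}$. The norm is Euclidean, and $x^+$ is the componentwise positive part of $x$. The support function of a compact set $Y$ is $h_Y(\ell)=\max_{y\in Y}\ell\cdot y$, with $h_\emptyset=-\infty$.

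### 2.2 Partial orders

Vectors are ordered componentwise, and $x\ll y$ means that $x_i<y_i$ for all $i$. Curves are ordered pointwise in time. The set ${\downarrow}Y$ consists of all elements below some element of $Y$, and $Y$ is *lower-closed* if ${\downarrow}Y=Y$. A *greatest* element of a set lies above all its elements, which is stronger than being maximal. *Least* elements are defined likewise.

### 2.3 Continuous-time control systems

The system $\Sigma$ is
$$\dot x=f(x,u,d)+w(t),\qquad x\in\mathbb R^n,\quad u\in U,\quad d\in D. \tag{1}$$
The *schedule* $w:[0,\infty)\to\mathbb R^n$ is an inflow known in advance. It is piecewise constant with finitely many jumps. The usual autonomous model is the case $w=0$.

**Assumption 1.** The sets $U$ and $D$ are nonempty, compact, convex and finite-dimensional. The map $f$ is continuous, and globally $L$-Lipschitz in $x$ uniformly in $(u,d)$. Each $f_i$ is convex in $u$ and concave in $d$.

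This assumption holds throughout. The convexity conditions are met when $f$ is affine in each input separately, as for switched systems controlled through duty cycles. Inputs $\mathbf u,\mathbf d$ are measurable, and $\Phi(\cdot,x_0,\mathbf u,\mathbf d)$ denotes the solution of (1).

## 3. Monotone systems and preliminaries on invariance

### 3.1 Monotone systems

**Definition 1.** The system $\Sigma$ is *state monotone* (SM) if it satisfies the Kamke condition: for all $i$, $u$ and $d$,
$$x\le y,\ \ x_i=y_i\quad\Longrightarrow\quad f_i(x,u,d)\le f_i(y,u,d).$$

For a $C^1$ field, this says that the Jacobian is Metzler, that is, nonnegative off the diagonal (Smith, 1995). Wafo Wembe and Saoud also require monotonicity in $d$, which we do not need.

### 3.2 Preliminaries on invariance

A *specification* is a set $\mathcal S$ of continuous curves $[0,\infty)\to\mathbb R^n$ that is lower-closed and closed under locally uniform convergence. There are two main examples.

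- A *safe set* is a closed, lower-closed set $X\subseteq\mathbb R^n$. It requires $x(t)\in X$ for all $t\ge0$.
- A *time-dependent safe set* is a family of safe sets $X(t)$. It requires $x(t)\in X(t)$ for all $t\ge0$.

**Definition 2.** We use three kinds of controllers.

- An *open-loop controller* is a fixed input $\mathbf u$.
- A *one-bit controller* applies a fixed input up to a fixed time $t_0$. It then tests one linear inequality in $x(t_0)$ and, according to the answer, continues with one of two fixed inputs.
- A *closed-loop controller* is a map $\alpha$ from disturbances to control inputs that is nonanticipative: if $\mathbf d=\mathbf d'$ a.e. on $[0,t]$, then $\alpha(\mathbf d)=\alpha(\mathbf d')$ a.e. on $[0,t]$.

A controller *enforces* $\mathcal S$ from $x_0$ if the trajectory belongs to $\mathcal S$ for every disturbance. The sets of initial states from which the three kinds can enforce $\mathcal S$ are
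$$K_{\rm ol}(w,\mathcal S)\subseteq K_{1}(w,\mathcal S)\subseteq K_{\rm cl}(w,\mathcal S).$$
We omit $w$ when it is zero.

For a safe set $X$, the set $K_{\rm ol}(X)$ is the maximal robust controlled invariant of Wafo Wembe and Saoud. Indeed, every state reached under a safe input is kept safe by the rest of that input. The set $K_{\rm cl}(X)$ is its closed-loop counterpart, studied through tangency conditions by Cardaliaguet (1996).

## 4. Structural conditions for open-loop invariance

### 4.1 Best controls and worst disturbances

Write $u\preceq_x u'$ if $f(x,u,D)\subseteq{\downarrow}f(x,u',D)$. Call $u$ *efficient at $x$* if $u'\preceq_x u$ implies $u\preceq_x u'$.

**Definition 3.** A state $x$

- *has a best control* if some $u^*\in U$ satisfies $u^*\preceq_x u$ for all $u\in U$;
- *has a worst disturbance* if $f(x,u,D)$ has a greatest element for every $u$ that is efficient at $x$.

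The disturbance that attains this greatest element may depend on $x$ and $u$. If $f=F(x)+Bu+Ed$, the two conditions say that $BU$ has a least element and that $ED$ has a greatest element.

For $\ell\in\mathbb R^n_+$, define
$$h_{x,u}(\ell)=\max_{d\in D}\ell\cdot f(x,u,d),\qquad H(x,\ell)=\min_{u\in U}h_{x,u}(\ell),\qquad \bar f_i(x,u)=\max_{d\in D}f_i(x,u,d).$$

**Proposition 1.** *Fix a state $x$.*

*(i) One has $u\preceq_xu'$ if and only if $h_{x,u}\le h_{x,u'}$. For every $u'$ there is an efficient $u\preceq_xu'$.*

*(ii) The state has no best control if and only if two efficient controls have different functions $h_{x,u}$.*

*(iii) The state has a worst disturbance if and only if $h_{x,u}$ is linear for every efficient $u$. This is also equivalent to*
$$H(x,\ell)=\min_{u\in U}\ell\cdot\bar f(x,u)\qquad\text{for all }\ell\in\mathbb R^n_+. \tag{2}$$

Identity (2) says that the controller loses nothing if each coordinate receives its own independent disturbance. The next result extends the known sufficient conditions to our setting.

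**Proposition 2.** *Let $\Sigma$ be SM. Suppose that every state has a worst disturbance, or that one control $u^*$ is best at every state. Then $K_{\rm ol}(w,\mathcal S)=K_{\rm cl}(w,\mathcal S)$ for every schedule and every specification.*

### 4.2 A converse theorem

**Theorem 3.** *Let $\Sigma$ be SM, and suppose that at least one state has no best control. The following are equivalent.*

*(i) $K_{\rm ol}(w,\mathcal S)=K_{\rm cl}(w,\mathcal S)$ for every schedule $w$ and every specification $\mathcal S$.*

*(ii) $K_{\rm ol}(w,X)=K_{1}(w,X)$ for every schedule $w$ and every safe set $X$.*

*(iii) Every state has a worst disturbance, that is, (2) holds at every $x$.*

The criterion is therefore the same for every class of controllers between one-bit and nonanticipative ones.

The systems not covered by Theorem 3 have a best control at every state. For them, the only question is whether that control can be predicted.

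**Proposition 4.** *Let $\Sigma$ be SM, with a best control at every state. Then property (i) of Theorem 3 holds if and only if, for each $w$ and $x_0$, a single open-loop input enforces every $\mathcal S$ such that $x_0\in K_{\rm cl}(w,\mathcal S)$.*

A pointwise dichotomy remains necessary without schedules, if safe sets may depend on time.

**Theorem 5.** *Let $w=0$.*

*(i) If $K_{\rm ol}=K_1$ for all time-dependent safe sets, then each state has a best control or a worst disturbance. Monotonicity is not assumed here.*

*(ii) Let $\Sigma$ be SM, with $f(x,u,d)=F(x)+N(u,d)$. Then $K_{\rm ol}=K_{\rm cl}$ for all time-dependent safe sets if and only if some state, and hence every state, has a best control or a worst disturbance.*

### 4.3 Maximal robust controlled invariants

In the next result, neither the dynamics nor the safe set depends on time. The class includes stable positive linear systems and cooperative networks with linear decay and saturating interactions.

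**Theorem 6.** *Let the system*
$$\dot x=Ax+G(x)+Bu+Ed$$
*be SM, with $A$ Metzler and Hurwitz and with $G$ bounded and Lipschitz. Then $K_{\rm ol}(X)=K_{\rm cl}(X)$ for every safe set $X\subseteq\mathbb R^n$ if and only if $BU$ has a least element or $ED$ has a greatest element. If neither exists and $n\ge3$, then $K_{\rm ol}(X)\ne K_1(X)$ for some safe set $X$.*

### 4.4 Necessity of monotonicity

When both input sets are boxes, a best control and a worst disturbance exist. Feedback can still help, because a drift that is not monotone creates trade-offs at second order in time.

**Theorem 7.** *Consider $\dot x=F(x)+u+d$, where $F$ is $C^1$ and globally Lipschitz, and $U,D\subset\mathbb R^n$ are boxes with nonempty interior. Then $K_{\rm ol}=K_{\rm cl}$ for all time-dependent safe sets if and only if the system is SM. If it is not SM, then $K_{\rm ol}\ne K_1$ for a requirement of the form $x(T)\le q$.*

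## 5. Applications

**Coupled tanks.** Two tanks share an inflow and a drain pump. Their levels, measured from a nominal value, obey
$$\dot x_1=-x_1+k(x_2-x_1)+d_1-u_1,\qquad \dot x_2=-x_2+k(x_1-x_2)+d_2-u_2,$$
where $k\ge0$ and $U=D=\{v\in\mathbb R^2_+\mid v_1+v_2\le1\}$. Theorem 6 shows that feedback helps for some safe set. The difference can be total.

Take $X={\downarrow}(c,c)$ with $0\le c<1/(2+4k)$. The controller $\mathbf u=\mathbf d$ gives $K_{\rm cl}(X)=X$. Now fix an open-loop input. Add the value of $x_1(t)$ under $\mathbf d\equiv(1,0)$ to the value of $x_2(t)$ under $\mathbf d\equiv(0,1)$. The sum is at least
$$e^{-t}\big(x_1(0)+x_2(0)\big)+\int_0^te^{-(1+2k)s}\,ds,$$
which tends to $1/(1+2k)>2c$. Hence $K_{\rm ol}(X)=\emptyset$. If either $U$ or $D$ is replaced by a box, the two invariants agree for every safe set.

**Schedules cannot be omitted from Theorem 3.** Let $U=D=[-1,1]$, and consider the SM system
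$$\dot x_3=1,\qquad(\dot x_1,\dot x_2)=x_3\,(1,1)+\big(u\,(-x_3)^++d\,x_3^+\big)(1,-1).$$
There is no best control where $x_3<0$, and no worst disturbance where $x_3>0$. For $w=0$, the control stops acting before the disturbance starts. Any closed-loop controller $\alpha$ can then be replaced by the input $\alpha(0)$.

**Both outcomes occur in Proposition 4.** Put $s=x_1+x_2$ and $r=x_1-x_2$. Let $U=D=[-1,1]$, and consider
$$\dot x_1=-r+d+u\varphi,\qquad \dot x_2=r-d+u\varphi,$$
with $\varphi=s$ or $\varphi=r$. Both systems are SM. At every state, $-\operatorname{sign}\varphi$ is a best control and there is no worst disturbance.

If $\varphi=s$, then $s$ does not depend on $\mathbf d$, and $r$ does not depend on $\mathbf u$. The rule $u=-\operatorname{sign}s$ can be computed in advance, and it gives the lowest trajectory for every disturbance. Feedback never helps.

If $\varphi=r$, start at the origin with $w=0$. Then $|r|\le1$ and $|\dot r|\le4$, so the rule $u=-\operatorname{sign}r$ enforces the safe set $\{s+\min(r^2,1)/4\le0\}$. Under an open-loop input, the disturbances $\mathbf d\equiv\pm1$ give opposite values of $(s,r)$ with $r\ne0$. One of these is unsafe.

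## 6. Conclusion

Under Assumption 1, open-loop control of a monotone system is lossless for all schedules and specifications only if every state has a worst disturbance or every state has a best control. For the class of Theorem 6, this dichotomy decides exactly when the two maximal invariants agree for all safe sets. For general nonlinear systems with $w=0$ and time-independent safe sets, we have proved sufficiency only. The second example of Section 5 shows that the conditions of Proposition 2 are not necessary in that generality.

## Appendix A. Auxiliary results

We use two standard facts.

- For a continuous convex–concave function on a product of compact convex sets, the minimum and the maximum can be exchanged (Sion, 1958).
- The support function of a nonempty compact convex set $Y$ is differentiable at almost every $\ell$. At such a point, $\nabla h_Y(\ell)$ is the unique maximizer of $\ell\cdot y$ over $Y$. In particular, $h_Y(\ell)=\ell\cdot\nabla h_Y(\ell)$.

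**Lemma 1.** *Let $\Sigma$ be SM.*

*(i) If $y$ is absolutely continuous, $y(0)\ge x_0$ and $\dot y\ge f(y,\mathbf u,\mathbf d)+w$ a.e., then $\Phi(\cdot,x_0,\mathbf u,\mathbf d)\le y$.*

*(ii) Let $\mathbf u^k\to\mathbf u$ in the weak-star topology of $L^\infty$. Let $\varepsilon_k$ be continuous functions tending to $0$ locally uniformly. If $\Phi(\cdot,x_0,\mathbf u^k,\mathbf d)-\varepsilon_k\mathbf 1\in\mathcal S$ for all $k$ and $\mathbf d$, then $\mathbf u$ enforces $\mathcal S$ from $x_0$.*

*Proof.* For $x,y\in\mathbb R^n$, put $p=(y-x)^+$. Then $y-p\le x$, with equality in each coordinate where $p_i>0$. The Kamke condition gives
$$p\cdot\big(f(y,u,d)-f(x,u,d)\big)\le p\cdot\big(f(y,u,d)-f(y-p,u,d)\big)\le L\|p\|^2. \tag{3}$$
Part (i) follows from (3) and Gronwall's inequality applied to $\|(\Phi-y)^+\|^2$.

For (ii), fix $\mathbf d$. By the Arzelà–Ascoli theorem, a subsequence of the trajectories converges locally uniformly to a curve $y$, and $y\in\mathcal S$. Convex continuous integral functionals are weakly lower semicontinuous. Hence, for $s<t$,
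$$y(t)-y(s)=\lim_k\int_s^t\big(f(y,\mathbf u^k,\mathbf d)+w\big)\ge\int_s^t\big(f(y,\mathbf u,\mathbf d)+w\big).$$
By (i), $\Phi(\cdot,x_0,\mathbf u,\mathbf d)\le y$, so this trajectory belongs to $\mathcal S$. ∎

Since $U$ is compact and convex, every sequence of control inputs has a subsequence that converges weak-star to a control input.

**Lemma 2.** *Let $\Sigma$ be SM and $x_0\in K_{\rm cl}(w,\mathcal S)$. Let $g(t,y,u)$ be either $\bar f(y,u)$, or $f(y,u,\mathbf d(t))$ for a fixed $\mathbf d$. Suppose that $\nu:\mathbb R^n\times\mathbb R^n_+\to U$ satisfies*
$$p\cdot g(t,y,\nu(y,p))\le H(y,p)\qquad\text{for all }t,y,p.$$
*For each $\eta\in(0,1]$ there are vectors $p_k\ge0$ such that the solution of*
$$\dot y=g\big(t,y,\nu(y(k\eta),p_k)\big)+w\quad\text{on }[k\eta,(k+1)\eta),\qquad y(0)=x_0,$$
*satisfies $y-\sqrt\eta\,C(\cdot)\mathbf 1\in\mathcal S$. The continuous function $C$ depends only on $\Sigma$, $w$ and $x_0$.*

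*Proof.* Let $\alpha$ enforce $\mathcal S$. We construct $y$ together with a disturbance $\tilde{\mathbf d}$ and the trajectory $x=\Phi(\cdot,x_0,\alpha(\tilde{\mathbf d}),\tilde{\mathbf d})$. Write $p=(y-x)^+$.

At time $k\eta$, set $y_k=y(k\eta)$, $p_k=p(k\eta)$ and $u_k=\nu(y_k,p_k)$. By the minimax theorem, some $d_k\in D$ satisfies
$$p_k\cdot f(y_k,u,d_k)\ge H(y_k,p_k)\qquad\text{for all }u\in U.$$
Let $\tilde{\mathbf d}=d_k$ on the next interval. Nonanticipativity makes this recursion well defined.

On that interval, (3) gives
$$\tfrac12\tfrac{d}{dt}\|p\|^2\le L\|p\|^2+p\cdot\big(g(t,y,u_k)-f(y,\alpha(\tilde{\mathbf d})(t),d_k)\big).$$
The last term becomes nonpositive when $(y,p)$ is replaced by $(y_k,p_k)$. On $[0,T]$, the curves $x,y$ and their derivatives have bounds depending only on $T$, $\Sigma$, $w$ and $x_0$. The last term is therefore at most $C_T\eta$.

Gronwall's inequality yields $\|p(t)\|\le C(t)\sqrt\eta$. Thus $y-\sqrt\eta\,C\mathbf 1\le x$, and $x\in\mathcal S$. ∎

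The next lemma concerns a two-phase game with frozen velocities. The first phase has length $1$ and uses $u_0$ at a state $a'$. The second has length $\sigma$ and uses $u_1$ or $u_2$ at a state $b$, according to a threshold test. The possible displacements after the two phases lie in the sets $Y$ and $Z$ given by
$$\begin{aligned}
Y&=\operatorname{conv}f(a',u_0,D),\qquad Y^-=\{y\in Y\mid y_j\le\theta\},\qquad Y^+=\{y\in Y\mid y_j\ge\theta\},\\
Z&=\big(Y^-+\sigma\operatorname{conv}f(b,u_1,D)\big)\cup\big(Y^++\sigma\operatorname{conv}f(b,u_2,D)\big).
\end{aligned}$$

**Lemma 3.** *Suppose that the state $a$ has no worst disturbance and the state $b$ has no best control. Then there are $a'\in\{a,b\}$, controls $u_0,u_1,u_2$, an index $j$, and numbers $\theta\in\mathbb R$, $\sigma\in(0,1]$, $\delta>0$ such that no pair $(u,u')\in U^2$ satisfies both*
$$h_{a',u}\le h_Y+\delta\quad\text{and}\quad h_{a',u}+\sigma h_{b,u'}\le h_Z+\delta\qquad\text{on }\Delta. \tag{4}$$

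*Proof.* Suppose that (4) can be solved for every choice of the data. By compactness of $U$, it can then be solved with $\delta=0$. By homogeneity, the resulting inequalities hold on all of $\mathbb R^n_+$.

Let $\mathcal H=\{h_{b,u}\mid u\in U\}$. This family is compact for uniform convergence on $\Delta$. Given a Lebesgue measurable set $\Gamma\subseteq P$, call $h\in\mathcal H$ a *patch of $(h_1,h_2)$ along $\Gamma$* if
$$h\le h_1\ \text{ a.e. on }\Gamma,\qquad h\le h_2\ \text{ a.e. on }P\setminus\Gamma.$$
Let $\mathcal A$ be the collection of sets along which every pair of elements of $\mathcal H$ has a patch.

*Step 1: $\mathcal A$ is a $\sigma$-algebra containing the null sets.* It clearly contains the null sets and is closed under complements.

Let $\Gamma,\Gamma'\in\mathcal A$. Take a patch $h'$ of $(h_1,h_2)$ along $\Gamma$, and then a patch of $(h',h_2)$ along $\Gamma'$. The result is a patch of $(h_1,h_2)$ along $\Gamma\cap\Gamma'$.

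For an increasing sequence in $\mathcal A$, any limit point of the corresponding patches is a patch along the union.

*Step 2: if $a'\in\{a,b\}$ and $u_0$ is efficient at $a'$, then the gradient of $h_0=h_{a',u_0}$ is $\mathcal A$-measurable.* Fix $j$. For all but countably many $\theta$, the set $\{\partial_jh_0=\theta\}$ is null. Fix such a $\theta$ and any pair $h_1=h_{b,u_1}$, $h_2=h_{b,u_2}$.

For each $\sigma$, let $(u,u')$ solve (4) with $\delta=0$. Since $h_Y=h_0$ and $u_0$ is efficient, the first inequality forces $h_{a',u}=h_0$. The second becomes
$$h_{b,u'}\le\max\Big\{h_1-\frac{h_0-h_{Y^-}}{\sigma},\ \ h_2-\frac{h_0-h_{Y^+}}{\sigma}\Big\}.$$
Let $h\in\mathcal H$ be a limit point of $h_{b,u'}$ as $\sigma\to0$.

Let $h_0$ be differentiable at $\ell\in P$, with $\partial_jh_0(\ell)<\theta$. The unique maximizer over $Y$ then lies in $Y^-\setminus Y^+$. Thus $h_{Y^-}(\ell)=h_0(\ell)>h_{Y^+}(\ell)$, and so $h(\ell)\le h_1(\ell)$. In the same way, $h(\ell)\le h_2(\ell)$ if $\partial_jh_0(\ell)>\theta$.

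Hence $\{\partial_jh_0<\theta\}\in\mathcal A$ for a dense set of $\theta$, which proves the claim.

*Step 3: patches of efficient controls are exact.* By Proposition 1(ii), two controls that are efficient at $b$ have different functions $h_1,h_2$. Fix them from now on, and put $g=h_1-h_2$.

Let $\Gamma\in\mathcal A$, and let $h$ be a patch of $(h_1,h_2)$ along $\Gamma$. A patch $h'$ of $(h,h_1)$ along $\Gamma$ satisfies $h'\le h_1$ a.e., and hence everywhere by continuity. Efficiency gives $h'=h_1$. Since $h'\le h\le h_1$ a.e. on $\Gamma$, we get $h=h_1$ a.e. on $\Gamma$. Symmetrically, $h=h_2$ a.e. off $\Gamma$.

Thus, writing $\chi_\Gamma$ for the indicator function, $h_2+\chi_\Gamma g$ agrees a.e. with an element of $\mathcal H$. This has two consequences.

(a) *On each connected component $\Omega$ of $\{\ell\in P\mid g(\ell)\ne0\}$, every $\mathcal A$-measurable function is a.e. constant.* Indeed, $(h-h_2)/g$ is continuous on $\Omega$ and equals $\chi_\Gamma$ a.e. It is therefore identically $0$ or identically $1$. So every $\Gamma\in\mathcal A$ is null or has full measure in $\Omega$.

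(b) *If $\Gamma\in\mathcal A$ and $g\ge0$ a.e. on $\Gamma$, then $g=0$ a.e. on $\Gamma$.* Indeed, patching along $P\setminus\Gamma$ shows that $h_1-\chi_\Gamma g$ agrees a.e. with an element of $\mathcal H$. That element is below $h_1$, so it equals $h_1$.

*Step 4: $\mathcal A$ is trivial.* Since $h_2$ comes from an efficient control and $h_1\ne h_2$, the function $g$ is positive somewhere in $P$. Let $\Omega$ be a component of $\{g>0\}$ in $P$. By Step 2 and (a), $\nabla g$ equals a constant vector $v$ a.e. on $\Omega$. Since $g(\ell)=\ell\cdot\nabla g(\ell)$ a.e., we have $g(\ell)=\ell\cdot v$ on the closure of $\Omega$.

Put $P_\pm=\{\ell\in P\mid\pm\,\ell\cdot v>0\}$. The set $\Omega$ is open and relatively closed in the convex set $P_+$. Hence $\Omega=P_+$.

The set $\{\nabla g=v\}$ belongs to $\mathcal A$ and contains almost all of $P_+$. By (b), it meets some component of $\{g<0\}$ in positive measure. By (a), $\nabla g=v$ a.e. on that component. The preceding argument shows that this component is $P_-$.

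Now $P_+\cup P_-$ has full measure in $P$. By (a), each member of $\mathcal A$ equals $\emptyset$, $P_+$, $P_-$ or $P$, up to a null set. Property (b) excludes $P_+$, and hence also its complement $P_-$. So $\mathcal A$ contains only null sets and their complements.

By Step 2, $h_{a,u_0}$ then has an a.e. constant gradient for every $u_0$ that is efficient at $a$. All these functions are linear. By Proposition 1(iii), $a$ has a worst disturbance, which is a contradiction. ∎

## Appendix B. Proofs

**Proof of Proposition 1.**

(i) The set ${\downarrow}f(x,u,D)$ is closed, and it is convex by concavity in $d$. Its support function equals $h_{x,u}$ on $\mathbb R^n_+$ and $+\infty$ elsewhere. This gives the first assertion. For the second, minimize $\int_\Delta h_{x,u}$ over the compact set $\{u\mid h_{x,u}\le h_{x,u'}\}$. A minimizer is efficient.

(ii) If all efficient controls have the same function, each of them is best by (i). Conversely, every efficient control has the same function as a best control, if one exists.

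(iii) If $f(x,u,D)$ has a greatest element, then $h_{x,u}(\ell)=\ell\cdot\bar f(x,u)$. Conversely, if $h_{x,u}$ is linear, it equals $\ell\cdot\bar f(x,u)$. A maximizer $d$ for $\ell=\mathbf 1$ then satisfies $f(x,u,d)=\bar f(x,u)$. This proves the first equivalence.

The minimum defining $H$ is attained at an efficient control, and $h_{x,u}(\ell)\le\ell\cdot\bar f(x,u)$ always holds. So a worst disturbance implies (2).

Conversely, assume (2) and let $u$ be efficient. The minimax theorem gives
$$\min_{u'\in U}\max_{\ell\in\Delta}\big(\ell\cdot\bar f(x,u')-h_{x,u}(\ell)\big)=\max_{\ell\in\Delta}\big(H(x,\ell)-h_{x,u}(\ell)\big)\le0.$$
Hence some $u'$ satisfies $h_{x,u'}(\ell)\le\ell\cdot\bar f(x,u')\le h_{x,u}(\ell)$ for all $\ell\ge0$. Efficiency forces equality, so $h_{x,u}$ is linear. ∎

**Proof of Proposition 2.** Let $x_0\in K_{\rm cl}(w,\mathcal S)$.

Suppose that every state has a worst disturbance. By (2), Lemma 2 applies with $g=\bar f$ and with $\nu(y,p)$ a minimizer of $p\cdot\bar f(y,\cdot)$. It gives a curve $y^\eta$ driven by a fixed, piecewise constant input $\mathbf u^\eta$. By Lemma 1(i), $\Phi(\cdot,x_0,\mathbf u^\eta,\mathbf d)\le y^\eta$ for every $\mathbf d$. By Lemma 1(ii), a weak-star limit point of $\mathbf u^\eta$ as $\eta\to0$ enforces $\mathcal S$.

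Suppose that $u^*$ is best at every state. For any $\mathbf d$, apply Lemma 2 with $g=f(y,u,\mathbf d(t))$ and $\nu\equiv u^*$. The curve $y=\Phi(\cdot,x_0,u^*,\mathbf d)$ does not depend on $\eta$. Letting $\eta\to0$ gives $y\in\mathcal S$. ∎

**Proof of Theorem 3.** Proposition 2 gives (iii) ⇒ (i), and (i) ⇒ (ii) is immediate. Suppose that (iii) fails, which requires $n\ge2$. We show that (ii) fails.

Take the data of Lemma 3. Choose two incomparable points $q_1,q_2$, each of which is $\gg a'$ and $\gg b$. For small $\tau>0$, consider the safe set
$$X={\downarrow}\big(q_1+\tau(Y+\tfrac\delta2\mathbf 1)\big)\ \cup\ {\downarrow}\big(q_2+\tau(Z+\tfrac\delta2\mathbf 1)\big).$$

*The schedule.* Let $\rho$ bound all components of $f$ for states within distance $1$ of $q_2$. Choose $w$ so that the piecewise linear path $W(t)=a'+\int_0^tw$ does the following, in order.

1. It rests at $a'$ for a time $\tau$.
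2. It moves to $q_1$ in time $\tau^2$, arriving at time $t_1$.
3. It moves to $b$ in time $\tau^2$.
4. It rests at $b$ for a time $\sigma\tau$.
5. It moves to $q_2$ in time $\tau^2$, arriving at time $t_2$.
6. It moves with velocity $-\rho\mathbf 1$ from then on.

Start at $x_0=a'$ and put $e=(x-W)/\tau$. The derivative of $x-W$ is $f(x,\mathbf u,\mathbf d)$, so $e$ is bounded on $[0,t_2]$, uniformly in the inputs and in $\tau$. During stages 2, 3 and 5, $e$ changes by $O(\tau)$. During stages 1 and 4, it changes by
$$\frac1\tau\int f(a',\mathbf u,\mathbf d)\,dt+O(\tau)\qquad\text{and}\qquad\frac1\tau\int f(b,\mathbf u,\mathbf d)\,dt+O(\tau), \tag{5}$$
where each integral is over the stage in question.

*One bit suffices.* Apply $u_0$ until time $\tau$. Then apply $u_1$ if $e_j(\tau)\le\theta$, and $u_2$ otherwise.

By (5), $e(\tau)$ is within $O(\tau)$ of $Y$. By compactness, it is within $o(1)$ of $Y^-$ in the first case and of $Y^+$ in the second, uniformly in $\mathbf d$. Hence $e$ is within $o(1)$ of $Y$ during stages 2 and 3, where $W\le q_1$. It is within $o(1)$ of $Z$ during stage 5, where $W\le q_2$. During stages 1 and 4, the state is within $O(\tau)$ of a point $\ll q_1$.

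So $x(t)\in X$ on $[0,t_2]$ when $\tau$ is small. After $t_2$, Lemma 1(i) applies to the constant curve $x(t_2)$ and gives $x(t)\le x(t_2)$. Thus $a'\in K_1(w,X)$.

*No open-loop input suffices.* Suppose that $\mathbf u$ enforces $X$ from $a'$. The points $q_1,q_2$ are incomparable, and $x(t_k)=q_k+O(\tau)$. For small $\tau$, the state $x(t_k)$ can therefore lie only in the $k$-th part of $X$. Hence, for all $\ell\in\Delta$ and all $\mathbf d$,
$$\ell\cdot e(t_1)\le h_Y(\ell)+\delta/2,\qquad\ell\cdot e(t_2)\le h_Z(\ell)+\delta/2.$$

Let $u$ and $u'$ be the averages of $\mathbf u$ over stages 1 and 4. Given $\ell$, use in these stages constant disturbances that attain $h_{a',u}(\ell)$ and $h_{b,u'}(\ell)$. By (5) and Jensen's inequality,
$$\ell\cdot e(t_1)\ge h_{a',u}(\ell)-O(\tau),\qquad \ell\cdot e(t_2)\ge h_{a',u}(\ell)+\sigma h_{b,u'}(\ell)-O(\tau).$$
The errors are uniform in $\ell$ and $\mathbf u$. For small $\tau$, the pair $(u,u')$ satisfies (4), contrary to Lemma 3. Thus $a'\notin K_{\rm ol}(w,X)$. ∎

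**Proof of Proposition 4.** The condition is clearly sufficient. For necessity, fix $w$ and $x_0$, and choose a best control $\nu(y)$ at each state $y$. Let $\alpha_\eta$ be the controller that applies $\nu(x(k\eta))$ on $[k\eta,(k+1)\eta)$. Let $\mathcal S_\eta$ be the smallest specification containing all its trajectories from $x_0$. By property (i), some input $\mathbf u^\eta$ enforces $\mathcal S_\eta$. Let $\mathbf u$ be a weak-star limit point of these inputs as $\eta\to0$.

Take any $\mathcal S$ with $x_0\in K_{\rm cl}(w,\mathcal S)$. Apply Lemma 2 with $g=f(y,u,\mathbf d(t))$ and with this $\nu$, which does not depend on $p$. It shows that every trajectory of $\alpha_\eta$ belongs to the specification
$$\{y\mid y-\sqrt\eta\,C\mathbf 1\in\mathcal S\}.$$
This specification therefore contains $\mathcal S_\eta$. By Lemma 1(ii), $\mathbf u$ enforces $\mathcal S$. ∎

**Proof of Theorem 5.**

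(i) Suppose that a state $a$ has neither property, and apply Lemma 3 with $b=a$. Define
$$X(\tau)={\downarrow}\big(a+\tau(Y+\tfrac\delta2\mathbf 1)\big),\qquad X(\tau+\sigma\tau)={\downarrow}\big(a+\tau(Z+\tfrac\delta2\mathbf 1)\big),$$
and $X(t)=\mathbb R^n$ at all other times. Repeat the proof of Theorem 3 with $W\equiv a$, keeping only stages 1 and 4. It gives $a\in K_1\setminus K_{\rm ol}$ for small $\tau$. That proof used monotonicity only in stage 6.

(ii) The relation $\preceq_x$ and both properties of Definition 3 are independent of $x$. Apply (i) and Proposition 2. ∎

**Proof of Theorem 6.** Sufficiency follows from Proposition 2. For necessity, write $u,d,U,D$ for $Bu,Ed,BU,ED$, and put $F(x)=Ax+G(x)$. Assume that $U$ has no least element and $D$ has no greatest element. Then $n\ge2$.

*The case $n=2$.* Let $V=U+\mathbb R^2_+$. Let $\underline u$ be the componentwise minimum of $U$, and let $m$ be the componentwise maximum of $D$. Then $\underline u\notin V$, and $m-D$ is a compact subset of $\mathbb R^2_+\setminus\{0\}$.

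Let $q_0=\underline u+s\mathbf 1$, with $s>0$, be the first point of this ray that lies in $V$. Neither coordinate is minimized over $V$ at $q_0$. So every inward normal to $V$ at $q_0$ is strictly positive. It follows that $q_0+p$ is interior to $V$ for all $p\in\mathbb R^2_+\setminus\{0\}$. Indeed, an inward normal at $q_0+p$ would also be one at $q_0$, and would be orthogonal to $p$.

By compactness, for small $\varepsilon>0$ the point $q=q_0-\varepsilon\mathbf 1$ satisfies
$$q\notin V,\qquad q+m-D\subseteq\operatorname{int}V.$$
Brouwer's theorem, applied to $z\mapsto -A^{-1}(q+m+G(z))$, gives a point $z$ with $F(z)=-q-m$. Take $X={\downarrow}z$.

For each $d$, some $u$ satisfies $F(z)+u+d\ll0$. By compactness, $u$ can be chosen as a Borel function of $d$ with finitely many values. This defines a closed-loop controller, and Lemma 1(i) gives $z\in K_{\rm cl}(X)$.

Since $q\notin V$, there is $\delta>0$ with $\max_i(u_i-q_i)\ge\delta$ for all $u\in U$. Given an open-loop input, choose such an $i$ for its average over $[0,\tau]$. A constant disturbance with $d_i=m_i$ gives $x_i(\tau)\ge z_i+\delta\tau-O(\tau^2)$. Hence $z\notin K_{\rm ol}(X)$.

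*The case $n\ge3$.* We find a terminal requirement for which one bit helps. We then turn it into a safe set by using a fast transient as a clock.

*Step 1: two directions with both trade-offs.* For almost every $\ell\in P$, the linear form $\ell$ has a unique minimizer $u(\ell)$ over $U$ and a unique maximizer $d(\ell)$ over $D$. Neither map is constant on this set of full measure, since a constant value would be a least or a greatest element.

There are $\ell_1,\ell_2$ at which both maps differ. To see this, take two points at which $u(\cdot)$ differs. If $d(\cdot)$ agrees there, take a third point with another value of $d(\cdot)$. Its value of $u(\cdot)$ differs from at least one of the first two.

Put $\Pi x=(\ell_1\cdot x,\ell_2\cdot x)$, $m_i=\max_{d\in D}\ell_i\cdot d$, and
$$\gamma=m_1+m_2-\max_{d\in D}(\ell_1+\ell_2)\cdot d>0.$$
Let $u^0=u(\ell_1)$. Choose $u^1\ne u^0$ on the segment from $u^0$ to $u(\ell_2)$, with $\ell_1\cdot(u^1-u^0)\le\gamma/2$. Set
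$$\beta=\min\{\gamma/2,\ \ell_2\cdot(u^0-u^1)\}>0,\qquad c=2(\Pi u^0+m)-(0,\beta).$$
No $u\in U$ satisfies $2(\Pi u+m)\le c$, because the first coordinate forces $u=u^0$ and the second then fails. By compactness, there is $\delta>0$ such that
$$\max_{i=1,2}\big(2(\ell_i\cdot u+m_i)-c_i\big)\ge\delta\qquad\text{for all }u\in U. \tag{6}$$

*Step 2: a transient.* Since $n\ge3$, there is $z\ne0$ with $\Pi Az=0$. Changing its sign if necessary, assume that $z$ has a positive coordinate. The vector $Az$ is nonzero and orthogonal to $\ell_1\gg0$, so it has coordinates of both signs. We claim that there are $s_0,\kappa>0$ with
$$\min_i\,(e^{As}z-z)_i\le-\kappa\min\{|s|,1\}\qquad\text{for all }s\ge-s_0. \tag{7}$$

Near $s=0$, this follows from the signs of $Az$. As $s\to\infty$, the left side tends to $-\max_iz_i<0$. It remains to exclude $e^{As}z\ge z$ for $s>0$. The matrix $e^{As}$ is nonnegative, so this inequality would give $z\le e^{kAs}z\to0$ as $k\to\infty$. That contradicts the choice of $z$, and (7) follows.

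Let $T=2\tau\le s_0$ and $\xi(t)=\rho\,e^{A(t-T)}z$, with $\rho>0$. Start at $x_0=\xi(0)$, and put $y=x-\xi$. Then
$$\dot y=Ay+G(\xi+y)+\mathbf u+\mathbf d,\qquad y(0)=0.$$
There is $r$, independent of $\tau$, $\rho$ and the inputs, such that $\|y\|<r$ and $\|\dot y\|<r$ on $[0,\infty)$. Put $J(t)=\int_0^tG(\xi(s))\,ds$ and $\zeta=y-J$. Since $G$ is Lipschitz,
$$\zeta(t)=\int_0^t(\mathbf u+\mathbf d)+O(\tau^2)\qquad\text{on }[0,T],$$
uniformly in $\rho$ and the inputs.

*Step 3: the terminal requirement.* Consider the one-bit controller that applies $u^0$, and switches to $u^1$ at time $\tau$ exactly when
$$\ell_1\cdot\zeta(\tau)\le\tau(\ell_1\cdot u^0+m_1-\gamma/2).$$
If it switches, the slack $\tau\gamma/2$ covers the increase along $\ell_1$, and the switch gains at least $\tau\beta$ along $\ell_2$.

If it does not switch, the average disturbance $\bar d$ over $[0,\tau]$ satisfies $\ell_1\cdot\bar d\ge m_1-\gamma/2-O(\tau)$. By the definition of $\gamma$, it then satisfies $\ell_2\cdot\bar d\le m_2-\gamma/2+O(\tau)$.

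In both cases,
$$\Pi\zeta(T)\le\tau c+O(\tau^2)\mathbf 1. \tag{8}$$

For an open-loop input, apply (6) to its average over $[0,T]$. For some $i$, the constant disturbance $d(\ell_i)$ gives
$$\ell_i\cdot\zeta(T)\ge\tau(c_i+\delta)-O(\tau^2). \tag{9}$$
Fix $\tau$ so small that the errors in (8) and (9) are less than $\tau\delta/4$.

*Step 4: the safe set.* The set
$$X=\big\{x\mid\min_i\,(x-\rho z)_i\le-r\big\}\ \cup\ \big\{x\mid\Pi(x-\rho z-J(T))\le\tau(c+\tfrac\delta2\mathbf 1)\big\}$$
is closed and lower-closed. The state $x(T)=\rho z+y(T)$ never lies in its first part. By (9), $x_0\notin K_{\rm ol}(X)$.

Now use the one-bit controller, and suppose that $x(T+s)$ is not in the first part, where $s\ge-T$. Then $\rho(e^{As}z-z)\ge-2r\mathbf 1$. For large $\rho$, (7) gives $|s|\le2r/(\kappa\rho)$. Since $\Pi Az=0$,
$$\Pi\big(x(T+s)-\rho z-J(T)\big)=\Pi\zeta(T)+O(\rho s^2)+O(|s|)=\Pi\zeta(T)+O(1/\rho).$$
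By (8), the state lies in the second part of $X$ when $\rho$ is large. Hence $x_0\in K_1(X)$. ∎

**Proof of Theorem 7.** If the system is SM, Proposition 2 applies. Otherwise, there are $x_0$ and $i\ne j$ such that the Jacobian $M$ of $F$ at $x_0$ has $M_{ij}<0$. After adding a constant to $F$, we may assume that $U=[0,\hat u]$ and $D=[0,\hat d]$, with $\hat u,\hat d\gg0$.

Let $\xi$ be the unforced solution from $x_0$. Put $T=2\tau$ and $\mathbf v=\mathbf u+\mathbf d$. Uniformly in the inputs and in $t\le T$,
$$x(t)=\xi(t)+\int_0^t\mathbf v(s)\,ds+M\int_0^t(t-s)\mathbf v(s)\,ds+o(\tau^2). \tag{10}$$
Let $c_k$ be the supremum of $x_k(T)$ over all disturbances when $\mathbf u=0$. Then $c_k=\xi_k(T)+T\hat d_k+O(\tau^2)$.

*One bit suffices.* Put $\mu=\min\{\hat u_j,\hat d_j/2\}$. Apply $\mathbf u=0$ until time $\tau$. If $x_j(\tau)\le\xi_j(\tau)+\tau\hat d_j/2$, raise the $j$-th component of the control to $\mu$. Otherwise keep $\mathbf u=0$. In both cases, for small $\tau$,
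$$\int_0^T\mathbf v_j\le T\hat d_j+O(\tau^2),\qquad\int_0^T(T-s)\mathbf v_j(s)\,ds\ge\mu\tau^2/2.$$
The other components of $\mathbf v$ satisfy $\mathbf v_k\le\hat d_k$. So there is a constant $C$, independent of $\tau$, with
$$x_k(T)\le c_k+C\tau^2\qquad\text{for all }k. \tag{11}$$

Compare with the trajectory in which $\mathbf v_j$ is replaced by zero. It is generated by $\mathbf u=0$ and an admissible disturbance, so its $i$-th coordinate at time $T$ is at most $c_i$. By (10), $x_i(T)\le c_i+M_{ij}\mu\tau^2/2+o(\tau^2)$. For small $\tau$, this gives
$$x_i(T)\le c_i-|M_{ij}|\,\mu\tau^2/4. \tag{12}$$
Together, (11) and (12) form a requirement $x(T)\le q$ that the one-bit controller enforces.

*No open-loop input suffices.* The expansion (10) is additive in $\mathbf u$ and $\mathbf d$. For any open-loop input, it gives
$$\sup_{\mathbf d}x_k(T)=c_k+\int_0^T\mathbf u_k+\Big(M\int_0^T(T-s)\mathbf u(s)\,ds\Big)_k+o(\tau^2).$$
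If (11) holds for all disturbances, then $\int_0^T\mathbf u_k=O(\tau^2)$ for every $k$. Since $\mathbf u\ge0$, the term containing $M$ is then $O(\tau^3)$. Hence $\sup_{\mathbf d}x_i(T)\ge c_i-o(\tau^2)$, which contradicts (12) for small $\tau$. Thus $x_0\in K_1\setminus K_{\rm ol}$. ∎
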